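\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand\E{\mathbb E}
\newcommand\R{\mathbb R}
\newcommand\cC{\mathcal C}
\newcommand\cD{\mathcal D}
\newcommand\cE{\mathcal E}
\newcommand\cK{\mathcal K}
\newcommand\cM{\mathcal M}
\newcommand\cN{\mathcal N}
\newcommand\cS{\mathcal S}
\newcommand\cT{\mathcal T}
\newcommand\cX{\mathcal X}
\newcommand\eps{\varepsilon}
\newcommand\oh{{\textstyle\frac12}}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\Tr{Tr}
\DeclareMathOperator\Ent{Ent}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\sgn{sgn}
\begin{document}

\title{On the two-group formula for the quenched complexity\\
of the Sherrington--Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a form of the two-group replica formula for the quenched
complexity of the Sherrington--Kirkpatrick model, at every temperature
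and for every Lipschitz weight on the free energy. The {\sc tap}
solutions are counted with the delta function of the Kac--Rice integral
broadened to an arbitrary fixed width. At fixed empirical law of the
magnetizations, the limit is given by a stationary value of a functional
of three ultrametric matrices, and a Hamilton--Jacobi equation determines
which stationary value is the right one. At zero temperature we remove
the broadening: the formula then counts the configurations that are
stable under single flips up to a vanishing mean-square violation.
\end{abstract}

\noindent
At low free energy, the typical number of metastable states of the
Sherrington--Kirkpatrick ({\sc sk}) model is expected to be exponentially
smaller than the average computed by Bray and Moore \cite{BM}. The replica
formula proposed for the typical number involves three ultrametric
matrices \cite{BMY}. Parisi and Potters \cite{PP} derived it from
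Monasson's coupled replicas \cite{Mon} with a `two-group' ansatz. They
found that the solution in which two of the matrices vanish is valid only
at the lower band-edge. These two matrices were later related to a soft
mode of the states \cite{MLC}, and De Chirico and Leuzzi have recently
solved the equations with full replica symmetry breaking \cite{DL}.

The rigorous counts that we know for Ising spins rest on first or second
moments \cite{FMM,BCG,Bou,MW,DGZ}, and do not reach this formula. One
obstacle is that its interaction term $QB+A^2$ is not convex. For Gaussian
Hamiltonians, non-convexity has just been overcome in \cite{BCHIM}: once
the empirical law of the spins is fixed, the free energy is concave in the
covariance and is given by a Hopf formula. A count of solutions is outside
that class, since its Hamiltonian $-|h-J\sigma|^2/2\eta$ is a concave
quadratic function of the couplings. Concavity is then available only
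after a nonlinear change of variables, which does not respect the
monotonicity needed for the Hopf formula.

In this paper we prove the two-group formula at fixed empirical law, and
give the rule that selects its saddle point. We switch on the couplings in
short steps. A comparison with a block model reduces each step to a
weak-coupling problem, where the smallest stationary value is the correct
one. An explicit Gaussian solution shows that the length of the steps need
not shrink. Two things are left open. At positive temperature we do not
exchange the limit $N\to\infty$ with the limit of zero width of the delta
function. We also do not determine how many levels of symmetry breaking
the selected saddle point has.

Let $J$ be an $N\times N$ {\sc goe} matrix, $\E J_{ij}^2=(1+\delta_{ij})/N$,
and let $\gamma_\eta$ be the centered Gaussian density of covariance
$\eta I$, in any dimension. Write the magnetizations as
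$\sigma_i=\tanh\theta_i$, and let $\nu_\theta$ be the empirical law of the
$\theta_i$. For a law $\nu$ on $\R$ put $Q_\nu=\int\tanh^2\theta\,d\nu$ and
\[
f(\nu)=\int\big(\log2\cosh\theta-\oh\theta\tanh\theta\big)\,d\nu
+\tfrac14\beta^2(1-Q_\nu^2).
\]
The {\sc tap} equations are
$\cT(\theta):=\theta+\beta^2(1-Q_{\nu_\theta})\sigma-\beta J\sigma=0$. On a
solution, $f(\nu_\theta)$ is $-\beta$ times the free energy per site. For
$\eta>0$ and a Lipschitz function $\Phi$, we study
\begin{equation}\label{count}
\cN_\eta=\int_{\R^N}|\det\partial\cT(\theta)|\,
\gamma_{\beta^2\eta}(\cT(\theta))\,e^{N\Phi(f(\nu_\theta))}\,d\theta .
\end{equation}
By the area formula, this is the weighted number of exact solutions in a
Gaussian external field of variance $\eta$, averaged over that field only.
The couplings are quenched. The choice $\Phi(f)=mf$ gives the Laplace
transform considered in \cite{PP}.

The order parameter $X$ and its conjugate field $q$ are symmetric
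$2\times2$ matrices,
\[
X=\begin{pmatrix}Q&A\\A&B\end{pmatrix},\qquad
X^\sharp=\begin{pmatrix}B&A\\A&Q\end{pmatrix},\qquad
q=\begin{pmatrix}W&Y\\Y&Z\end{pmatrix},
\]
whose entries are Parisi matrices. Thus $X$ consists of a diagonal value
$X_d$ and a bounded path $X(u)$, $0\le u<1$, with $X(1):=X(1-)$. Set
\[
[q,X]=\oh\Tr q_dX_d-\oh\int_0^1\Tr q(u)X(u)\,du ,
\]
\[
H(X)=\oh[X^\sharp,X]=\oh(Q_dB_d+A_d^2)-\oh\int_0^1(QB+A^2)\,du .
\]
Gradients are defined by $dF=[dq,\nabla F]$, so that $\nabla H=X^\sharp$.
With a plus sign before the integral, the same pairing is a scalar product
$(\cdot,\cdot)$. Its norm $|\cdot|$ gives the topology.

Let $\cK$ be the cone of those $q$ whose path is positive semidefinite and
nondecreasing, and for which $Z_d\ge Z(1)$. Let $q^\eta$ have $Z_d=\eta$
and all other entries zero, and put $\cC=q^\eta+\cK$. A point is
\emph{$k$-step} if its path is constant on each $[\ell/k,(\ell+1)/k)$. It
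is \emph{interior} if it lies in the interior of the finite-dimensional set
of $k$-step points of $\cC$. We write $X^{(k)}$ for the $k$-step point
obtained by averaging the path of $X$.

For $k$-step $q\in\cC$, let $(v_\alpha)$ be the Ruelle cascade with
parameters $1/k,\dots,(k-1)/k$. Let $(w^\alpha,z^\alpha)$ be centered
Gaussian with covariance $q((\alpha\wedge\alpha')/k)$, where
$\alpha\wedge\alpha'\in\{0,\dots,k-1\}$. Denote the entries of $q_d-q(1)$
by $\bar W,\bar Y,\bar Z$, and let
\[
K(\sigma,h;w,z)=e^{\sigma w+\bar W\sigma^2/2}\,
\gamma_{\bar Z}(h-z-\bar Y\sigma).
\]
A \emph{type} is a finitely supported law $\mu$ on $[-1,1]\times\R$ with
rational weights. Its single-site free energy is
\begin{equation}\label{psi}
\psi_\mu(q)=\min_\lambda\Big\{\E\log\sum_\alpha v_\alpha\int
e^{\lambda(\sigma,h)}K(\sigma,h;w^\alpha,z^\alpha)\,d\mu-\int\lambda\,d\mu\Big\},
\end{equation}
extended to $\cC$ by continuity. The two-group functional is
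\begin{equation}\label{func}
\mathcal P_\mu(X)=\psi_\mu(q^\eta+X^\sharp)-H(X),\qquad X^\sharp\in\cK .
\end{equation}
Its saddle-point equation is $X=\nabla\psi_\mu(q^\eta+X^\sharp)$. We call
$X$ \emph{stationary} if $(q^\eta+X^\sharp,X)$ is a limit of pairs
$(c,\nabla\psi_\mu(c))$ with $c$ an interior step point.

To state the selection rule, put
$\|q\|=\max(1,\sup|Y|,\sup|W|^{1/2},\sup|Z|^{1/2})$, the suprema including
the diagonal. Call $X$ \emph{tame} at $q$, with constant $C$, if
$X^\sharp\in\cK$ and $\|X^\sharp\|\le C\|q\|$. A \emph{subsolution} is a
function $G(t,q)$ of $t\in[0,1]$ and of step points $q\in\cC$ such that
$G(0,\cdot)\le\psi_\mu$ and, for each $k$, the following holds. On $k$-step
points $G$ is continuous, and it is locally semiconvex for $0<t<1$ and $q$
interior. Wherever it is differentiable there, $\nabla G$ is tame, with a
constant depending only on $G$, and
\[
\partial_tG\le H(\nabla G).
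\]

\begin{theorem}\label{T1}
Let $\eta>0$, and let $(\sigma,h)\in([-1,1]\times\R)^N$ have an empirical
law that converges to $\mu$ in the Wasserstein distance $W_2$. Then the
average over permutations $\pi$ of the sites satisfies
\[
\frac1N\log\frac1{N!}\sum_\pi\gamma_\eta(h^\pi-J\sigma^\pi)
\longrightarrow V_\eta(\mu)\quad\text{in probability},
\]
where $V_\eta$ is $W_2$-Lipschitz on sets of bounded second moment. If
$\mu$ is a type, there is a stationary $X$ such that
\begin{equation}\label{main}
V_\eta(\mu)=\mathcal P_\mu(X)=\max\{G(1,q^\eta):G\text{ a subsolution}\}.
\end{equation}
\end{theorem}

Types are dense, so (\ref{main}) determines $V_\eta$. Below, $\nu$ ranges
over laws on $\R$ with finite second moment and finite differential entropy
$\Ent(\nu)$. For $\theta$ of law $\nu$ and $\sigma=\tanh\theta$, let
$\mu_\nu$ be the law of $(\sigma,\theta/\beta+\beta(1-Q_\nu)\sigma)$, and
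let
\[
\mathcal L(\nu)=\min_{0\le g\le1-Q_\nu}\Big\{\oh\beta^2g^2+
\int\log\big(1+\beta^2(1-Q_\nu-g)(1-\sigma^2)\big)\,d\nu\Big\}.
\]

\begin{theorem}\label{T2}
For all $\beta>0$, $\eta>0$ and Lipschitz $\Phi$, in probability,
\[
\lim_{N\to\infty}\frac1N\log\cN_\eta=
\sup_\nu\big\{\Ent(\nu)-\log\beta+\mathcal L(\nu)+\Phi(f(\nu))+V_\eta(\mu_\nu)\big\}.
\]
\end{theorem}

At zero temperature, let $\cN^0_\eps$ be the sum of
$e^{N\Phi(\sigma\cdot J\sigma/2N)}$ over the $\sigma\in\{\pm1\}^N$ such that
$\sum_i\min(\sigma_i(J\sigma)_i,0)^2\le\eps^2N$. Let $\mu^0_\nu$ be the law
of $(\sgn h,h)$ for $h$ of law $\nu$.

\begin{theorem}\label{T3}
For Lipschitz $\Phi$, as $N\to\infty$ and then $\eps\to0$,
$N^{-1}\log\cN^0_\eps$ converges in probability to
\[
\lim_{\eta\to0}\ \sup_\nu\Big\{\Ent(\nu)+\Phi\Big(\oh\int|h|\,d\nu\Big)
+V_\eta(\mu^0_\nu)\Big\},
\]
and this last limit exists.
\end{theorem}

\bigskip
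We begin the proof of Theorem \ref{T1} with a family of models. Divide the
sites into finitely many species, in fixed rational proportions $\pi_a$,
and give species $a$ a type $\mu_a$. Let $P_N$ be uniform on the
configurations $(\sigma,h)$ in which each species has exactly its type as
empirical law. Sizes are multiples of a common denominator. Put
$\psi=\sum_a\pi_a\psi_{\mu_a}$. For $N=LM$ and $s+t\le2$, let
$\mathbf J=\sqrt s\,(J_1\oplus\dots\oplus J_L)+\sqrt t\,J$, where the $J_l$
are independent {\sc goe} matrices of size $M$, and define
\[
F_{L,M}(s,t,q)=\frac1N\E\log\sum_\alpha v_\alpha\int\prod_{i=1}^N
K\big(\sigma_i,h_i-(\mathbf J\sigma)_i;w^\alpha_i,z^\alpha_i\big)\,dP_M^{\otimes L}.
\]
The fields at different sites are independent. Write
$F_N(t,q)=F_{1,N}(0,t,q)=F_{1,N}(t,0,q)$. Our aim is $F_N(1,q^\eta)$.

Let $\langle\cdot\rangle$ be the Gibbs average, let
$r=h-\mathbf J\sigma-z^\alpha-\bar Y\sigma$ be the residual, and put
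$x=r/\bar Z$. For two replicas let
$R^{12}=N^{-1}\sum_i(\sigma^1_i,x^1_i)^{\mathsf T}(\sigma^2_i,x^2_i)$.
Finally let $q^\circ(u)=(1+u)I$ and $q^\circ_d=3I$. We call $q$
\emph{regular} if $q-\delta q^\circ\in\cC$ for some $\delta>0$. A
\emph{Lipschitz direction} is one whose path is Lipschitz in $u$.

\begin{lemma}\label{L1}
The following hold uniformly in $L$ and $M$.

(i) $\nabla_qF_{L,M}$ is tame, with a constant $C_0\ge1$ depending only on
$\eta$ and $\max|h_i|$. The function $F_{L,M}$ is Lipschitz on
$\|\cdot\|$-bounded sets, uniformly in $k$, and so extends to $\cC$.

(ii) $F_{L,M}$ is locally semiconvex for $s,t>0$ and $q$ interior. This is
also true in $(t,q)$ at $s=0$.

(iii) At a regular $q$ there is a tame $X$ such that, for each Lipschitz
direction $d$, $F_N(t,q+ad)\ge F_N(t,q)+a[d,X]-O(a^2)$ as $a\to0$.
\end{lemma}

\begin{proof}
By Gaussian integration by parts, $\nabla_qF$ has diagonal
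$\E\langle R^{11}\rangle-\diag(0,1/\bar Z)$, and its path takes the values
$k\,\E\langle R^{12}1_{\alpha^1\wedge\alpha^2=\ell}\rangle$. With
$\xi(R)=R_{\sigma\sigma}R_{xx}+R_{\sigma x}R_{x\sigma}$,
\begin{equation}\label{dt}
\partial_tF=\oh\E\langle\xi(R^{11})-R^{11}_{\sigma\sigma}/\bar Z-\xi(R^{12})\rangle+O(1/N).
\end{equation}
The formula for $\partial_sF$ is the same with the overlaps of one block.
The cascade average is computed by the recursion
$\Lambda_{\ell-1}=(k/\ell)\log\E e^{\ell\Lambda_\ell/k}$. Under the tilted
measure, the gradients of $\Lambda_\ell$ in the fields form a martingale.
The path values above are
$N^{-1}\sum_i\E\nabla_i\Lambda_\ell\nabla_i\Lambda_\ell^{\mathsf T}$, so
they increase and are at most $\E\langle R^{11}\rangle$.

The average $\langle e^{|r|^2/4\bar Z}\rangle$ is a ratio of partition
functions. Bound the numerator by annealing and the denominator by Jensen's
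inequality. This shows that
\begin{equation}\label{Xi}
\Xi=N^{-1}\log\langle e^{|r|^2/4\bar Z}\rangle
\end{equation}
has mean at most $C\|q\|^2$ and a bounded second moment. Hence
$\E\langle|x|^2\rangle\le CN\|q\|^2$, which gives (i). In the same way,
each Gaussian vector of the cascade has Gibbs mean square $O(N)$.

For (ii), write the Hamiltonian with fixed standard Gaussians and the
square roots of $s$, $t$ and the increments of $q$. By Jensen's inequality,
the change in $NF$ is at least the Gibbs mean of the change in the
Hamiltonian. Its Taylor remainder is controlled by the moments just
bounded. For (iii), write $d=d_+-d_-$ with $d_\pm$ increasing and
Lipschitz. For small $b$, the field of $q+ad$ is a fixed field, plus
$\sqrt{b+a}$ times the field of $d_+$, plus $\sqrt{b-a}$ times the field of
$d_-$. The same argument applies, uniformly over step approximations.
\end{proof}

The next lemma identifies $X$ as an overlap and performs the cavity
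computation \cite{ASS}, one block at a time.

\begin{lemma}\label{L2}
Let $F_{L,M}\to\bar F$ along a sequence with $N\to\infty$ and either $L=1$,
$s=0$, or $M$ fixed. Let $\bar F$ be differentiable in $(t,q)$ at a point
where $t>0$ and $q$ is an interior $k$-step point.

(i) There is a tame $X$ with $\nabla_q\bar F=X^{(k)}$ and
$\partial_t\bar F=H(X)$.

(ii) If $M$ is fixed, $X$ can be chosen so that for nearby $k$-step $q'$,
\begin{align}\label{supp}
F_M(s',q'+tX^\sharp)\ge{}&F_M(s,q+tX^\sharp)+(s'-s)\partial_s\bar F+[q'-q,X]\nonumber\\
&-C(|s'-s|^2+|q'-q|^2).
\end{align}
Here $s'=s$; if $s>0$ and $\bar F$ is differentiable in all variables, any
$s'$ near $s$ is allowed. The constant $C$ is locally uniform and does not
depend on $M$.

(iii) Fix $M$, $s\ge0$, $t_0>0$, an interior $q_0$ and $b>0$. There are
$(t,q)$ within $b$ of $(t_0,q_0)$ and a tame $X$ satisfying (\ref{supp})
with $s'=s$, such that
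\[
\liminf_{L\to\infty}F_{L,M}(s,t_0,q_0)\ge F_M(s,q+tX^\sharp)-tH(X)-b .
\]
\end{lemma}

\begin{proof}
We need a perturbation that does not involve $J$. Put
$\zeta=\bar Z-\eta/2$, write
$\gamma_{\bar Z}(r)=\int\gamma_{\eta/2}(y)\gamma_\zeta(r-y)\,dy$, and treat
$y\in\R^N$ as an additional spin. The model keeps its form, with $\zeta$
and $x'=(r-y)/\zeta$ in place of $\bar Z$ and $x$. Let $\hat R$ be the
overlap matrix of the bounded vectors $(\sigma,2y/\eta)/\sqrt{N+|y|^2}$.
Let $C_j$ enumerate the finite products of the positive semidefinite kernels
\[
\mathbf a\cdot\hat R\mathbf a\ \ (\mathbf a\in\mathbb Q^2),\qquad
\det\hat R,\qquad\alpha\wedge\alpha' .
\]
Add an independent Gaussian Hamiltonian of covariance
$N^{2/3}\sum_jb_j^2c_jC_j$, where the $b_j$ are uniform on $[1,2]$ and the
$c_j>0$ decrease fast enough. This does not change the limit $\bar F$.
Lemma \ref{L1} and its derivative formulas still apply. By semiconvexity,
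the derivatives converge to those of $\bar F$ at the given point.

The logarithm of the partition function has variance $O(N)$. Indeed, given
the variables that do not depend on $\alpha$, its variance is bounded in
terms of $k$, and the Poincar\'e inequality handles those variables. Up to
deterministic terms it is convex in $(\bar Y/\zeta,1/\zeta)$.
Differentiability of $\bar F$ in $(Y_d,Z_d)$ therefore makes
$\sigma\cdot x'/N$ and $|x'|^2/N$ concentrate.

Without the perturbation, and given $(\sigma,h,\alpha)$, both $x'-x$ and
$2y/\eta-x$ are centered white Gaussian vectors. The perturbed Gibbs measure
has mean relative entropy $o(N)$ with respect to the unperturbed one, so
events of exponentially high probability persist. Consequently $x$, $x'$
and $2y/\eta$ have asymptotically the same overlaps between distinct
replicas, and their self-overlaps differ by constants. In particular
$\hat R^{11}$ concentrates.

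The perturbation theorem \cite[Theorem 3.2]{Pan} now gives the
Ghirlanda--Guerra identities for all the $C_j$, along a subsequence and for
almost every $(b_j)$. Gram arrays that jointly satisfy these identities are
nondecreasing functions of a single Ruelle array $U^{ll'}$ with $U^{12}$
uniform on $[0,1]$; see \cite[Theorem 4]{PanMS} and \cite[Chapter 2]{Pan}.
So in the limit the symmetric part of $R^{ll'}$ is $X(U^{ll'})$ for a
nondecreasing positive semidefinite path $X$. Since
$\alpha^1\wedge\alpha^2$ is uniform, it equals $\lfloor kU^{12}\rfloor$.

The kernel $\det\hat R$ shows that
$a=|R_{\sigma x}-R_{x\sigma}|$ is also a function of $U$. It vanishes.
Indeed, with positive probability $n$ replicas have all their $U^{ll'}$
close to a given continuity point. By compactness there are bounded vectors
$\sigma^l,x^l$, $l\le n$, such that for $l\ne l'$ the products
$\sigma^l\cdot\sigma^{l'}$ and $x^l\cdot x^{l'}$ are constant and
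$|\sigma^l\cdot x^{l'}-x^l\cdot\sigma^{l'}|=a$. After subtracting their
means, each family has a Gram matrix of bounded norm. Summing squares gives
$n(n-1)a^2\le Cn$, so $a=0$. Take $X_d=\lim R^{11}-\diag(0,1/\bar Z)$. Part
(i) follows from the derivative formulas, with uniform integrability from
(\ref{Xi}).

For (ii), add a block $(\sigma_0,h_0,y_0)$ with its own parameters $s',q'$.
Let $\Delta_L(s',q')$ be the mean log partition function of these $L+1$
blocks, minus that of $L$ blocks at $t_L=tL/(L+1)$. The two perturbations
have covariances that differ by at most
$CN^{-1/3}(1+|y_0^1|^2+|y_0^2|^2)$. By Gaussian interpolation, we get upper
and lower bounds by keeping the old perturbation and inserting a factor
$\exp(\pm CN^{-1/3}(1+|y_0|^2))$. This factor disappears in the limit.

Let $g$ be the $M\times N$ matrix of new couplings. The old residual is
shifted by $-g^{\mathsf T}\sigma_0$, which multiplies the weight by
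$\exp(\sigma_0\cdot gx'-t|\sigma_0|^2/2\zeta+o(1))$. The new residual is
shifted by $-g\sigma$. The rows of $(gx',g\sigma)$ are independent Gaussian
fields of covariance $tR^\sharp$, with $R$ computed from $x'$. After
truncation, which (\ref{Xi}) justifies, $\Delta_L$ is a continuous
functional of the law of the overlap array \cite[Theorem 1.3]{Pan}. In the
limit, the new fields consist of a cascade field with path $tX^\sharp$ and
of a part that is independent for each replica. We integrate out the latter
by
\[
\E\big[e^{\sigma w}\gamma_{\bar Z}(h-z)\big]
=e^{W\sigma^2/2}\gamma_{\bar Z+Z}(h-Y\sigma),
\]
valid for $(w,z)$ of covariance
$\left(\begin{smallmatrix}W&Y\\Y&Z\end{smallmatrix}\right)$. The term
$-t|\sigma_0|^2/2\zeta$ turns the self-overlap into $X_d$. Thus
\[
\Delta_L(s',q')\longrightarrow MF_M(s',q'+tX^\sharp).
\]
The increments $\Delta_L$ are bounded, so $F_{L+1,M}$ also tends to
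$\bar F$. At $(s',q')=(s,q)$ the $L+1$ blocks are exchangeable, so the
gradient of $\Delta_L/M$ is that of the whole free energy. The Jensen
argument of Lemma \ref{L1}(ii), applied to the last block, gives
(\ref{supp}).

For (iii), average over $(b_j)$ and over $(t,q)$ in a small ball. The lower
limit of $F_{L,M}$ is at least that of the increments of $LF_{L,M}$. Choose
a subsequence that attains the latter and along which $F_{L,M}$ converges.
The increment is $\Delta_L/M$ minus the effect of changing $t_L$ to $t$.
That effect tends to $t\partial_t\bar F=tH(X)$ at almost every point.
Fatou's lemma and Lemma \ref{L1}(i) conclude.
\end{proof}

By Lemma \ref{L2}(i), every limit of $F_N$ satisfies
$\partial_t\bar F\le H(\nabla\bar F)$. Indeed $X$ is increasing and $\xi$
is nonnegative on positive semidefinite matrices, so
\begin{equation}\label{cheb}
0\le H(X^{(k)})-H(X)\le C/k .
\end{equation}

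\bigskip
We turn to the single-site problem, for which we use Parisi's algebra. The
product of two bounded scalar Parisi matrices is given by
$(UV)_d=U_dV_d-\int UV$ and
\begin{align*}
(UV)(u)={}&\Big(U_d-\int U\Big)V(u)+\Big(V_d-\int V\Big)U(u)\\
&-\int_0^u(U(u)-U(u'))(V(u)-V(u'))\,du' .
\end{align*}
Put $\tr U=U_d$, so that $[q,X]=\oh\tr(WQ+2YA+ZB)$. The transform
$\hat U(u)=U_d-uU(u)-\int_u^1U$ is multiplicative, and $d\hat U=-u\,dU$.
The product is continuous from $L^\infty\times L^\infty$ to $L^\infty$ and
from $L^\infty\times L^2$ to $L^2$. If $Z$ is increasing and
$\bar Z\ge\eta$, then $\hat Z\ge\eta$, and $Z$ has a bounded inverse with
$|dZ^{-1}|\le\eta^{-2}dZ$. For any finite measure $\varrho$ on $(0,1)$, the
elements with $|dU|\le C\varrho$ form a Banach algebra. We define
$\tr\log Z$ as the primitive of $\tr(Z^{-1}dZ)$ that vanishes at the
identity.

For $p=\left(\begin{smallmatrix}Q&p_1\\p_1&p_2\end{smallmatrix}\right)$
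with $Q$ nonnegative, increasing and $Q_d\ge Q(1)$, let
\begin{align*}
\varphi^p(t,q)=\oh\tr\Big[&WQ-\log(Z+tQ)-\frac{p_2-2Yp_1+Y^2Q}{Z+tQ}\\
&+\frac{t(p_1-YQ)^2}{(Z+tQ)(Z+2tQ)}\Big].
\end{align*}
Differentiating as for scalars gives the following. The gradient
$X=\nabla\varphi^p(t,q)$ has first entry $Q$. If $W',Y',Z'$ are the entries
of $c=q+tX^\sharp$, its other entries are the unique solution of
\begin{equation}\label{pX}
p_1=Z'A+Y'Q,\qquad p_2=Z'+Z'^2B+2Y'Z'A+Y'^2Q .
\end{equation}
Moreover $\varphi^p(t,q)=\varphi^p(0,c)-tH(X)$. Hence, for
$X=\nabla\varphi^p(t+\tau,q)$,
\begin{equation}\label{char}
\nabla\varphi^p(t,q+\tau X^\sharp)=X,\qquad
\varphi^p(t+\tau,q)=\varphi^p(t,q+\tau X^\sharp)-\tau H(X).
\end{equation}
Conversely, given $(t,q,X)$, define $p$ by (\ref{pX}), and let
$\cM(t,q,X)$ be the Hessian of $\varphi^p(t,\cdot)$ at $q$, as an operator
for $(\cdot,\cdot)$. It acts by multiplication by bounded rational
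functions of the entries. So it is bounded on $\|\cdot\|$-bounded sets, and
on these sets it is strongly continuous in $(q,X)$.

Five auxiliary species, which we call \emph{spectators}, will keep the
gradients away from the boundary of the cone. Their types are the point
masses at $(1,0)$ and $(0,1)$, and the uniform laws on $\{\pm\mathbf d\}$
for $\mathbf d=(1,0),(0,1),(1,1)$.

\begin{lemma}\label{L3}
We have $F_N(0,\cdot)\to\psi$. Let $c$ be an interior $k$-step point,
$X=\nabla\psi(c)$, and let $p$ be given by (\ref{pX}). Then $c$ maximizes
$\psi-\varphi^p(0,\cdot)$ over the $k$-step points of $\cC$. If the
spectators are present, then on $(0,1)$
\begin{equation}\label{ell}
\kappa\Tr(dc)\,I\le dX\le\kappa^{-1}\Tr(dc)\,I,\qquad
X(0)\ge\kappa I,\qquad Q_d-Q(1)\ge\kappa,
\end{equation}
where $\kappa>0$ is uniform in $k$ and over $\|\cdot\|$-bounded sets.
\end{lemma}

\begin{proof}
The cascade recursion is additive over independent sites, so we treat each
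species separately. Integrate $\prod_iK$ against $\mu^{\otimes N}$,
restricted to the empirical law $\mu'$. The mean logarithm is superadditive,
so its limit per site $a(\mu')$ exists and is concave. There are
polynomially many empirical laws. Hence the first term in (\ref{psi}) equals
$\sup_{\mu'}\{a(\mu')+\int\lambda\,d\mu'\}$, and Legendre duality gives
$a(\mu)=\psi_\mu$. The minimizer $\lambda$ is unique up to constants, so
$\psi_\mu$ is differentiable, and its gradient is computed at that
$\lambda$.

For a matrix with entries $W,Y,Z$, numerical or Parisi, put
\[
\tilde q=\begin{pmatrix}W-Y^2/Z&Y/Z\\Y/Z&-1/Z\end{pmatrix}.
\]
In the numerical case put also $T_q(w,z)=(w-Yz/Z,\,z/Z)$. With
$\chi=q_d-q(1)$, $\mathbf x=(\sigma,h)$ and $g=(w,z)$, we have
\[
K=\gamma_{\bar Z}(z)\exp(\mathbf x\cdot T_\chi g+\oh\mathbf x\cdot\tilde\chi\mathbf x).
\]
Let $g'$ be Gaussian with covariance $b$, and let $\chi'=\chi+ub$. Denote
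the lower right entries of $\chi,\chi'$ by $Z,Z'$. Completing the square,
\[
\E e^{-u(z+z')^2/2Z}=(Z/Z')^{1/2}e^{-uz^2/2Z'} .
\]
Under this tilt, $T_\chi(g+g')$ is Gaussian with mean $T_{\chi'}g$ and
covariance $(\widetilde{\chi'}-\tilde\chi)/u$. Apply this at each level of
the recursion, and its limit $u\to0$ at the root. The successive matrices
$\chi$ are the values of $\hat q$, so the new covariances are the increments
of $\tilde q$. We obtain
\[
\psi(q)=-\oh\tr\log(2\pi Z)+\Psi(\tilde q),
\]
where $\Psi(q)$ is defined like $\psi$, with $K$ replaced by
$\exp(\mathbf x\cdot g+\oh\mathbf x\cdot(q_d-q(1))\mathbf x)$.

We now use the result of \cite{BCHIM}: \emph{the limit free energy of
vector spins with a prescribed empirical law, in a Gaussian cascade field,
is a concave function of the increasing path of covariance matrices} (it is
convex in their sign convention). Thus $\Psi$ is concave, and lies below
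its tangent at $\tilde c$. Since
$\varphi^p(0,q)=-\oh\tr\log Z+[\tilde q,p]$, this is the maximum property.

For (\ref{ell}), interpolate each level of the recursion by a Brownian
motion. For one site, the martingale $\nabla\Lambda$ has bracket
$D^2\Lambda\,dc\,D^2\Lambda$. By the computation above,
\[
D^2\Lambda=T^{\mathsf T}(D^2\Gamma)T-\diag(0,1/\hat Z),
\]
where $\Gamma$ is the recursion for $\Psi$. Here $T$, $T^{-1}$, $\hat Z$
and $1/\hat Z$ are deterministic and bounded, and
$0\le D^2\Gamma\le CI$. This gives the upper bound on $dX$.

For a point mass, $D^2\Gamma=0$. For the law on $\{\pm\mathbf d\}$,
$D^2\Gamma=\gamma\,\mathbf d\mathbf d^{\mathsf T}$. Each step of the
recursion adds a covariance to the Hessian, so $\E\gamma$ is at least its
value $\E(1-\tanh^2\phi)$ at the leaves. The total field $\phi$ is a
constant plus a process of bounded variance and drift. The constraint
$\E\tanh\phi=0$ bounds the constant, so $\E\gamma$ is bounded below. The
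matrices $\E D^2\Lambda$ of the spectators therefore span the symmetric
matrices, uniformly. Hence
$\sum_a\pi_a\E(\mathbf a\cdot D^2\Lambda\,\mathbf b)^2\ge\kappa$ for unit
vectors $\mathbf a,\mathbf b$, which is the lower bound on $dX$. The species
$\mathbf d=(1,0)$ also gives $Q_d-Q(1)\ge\kappa$. At the root, the two point
masses have $\E\nabla\Lambda=(1,O(1))$ and $(0,1/\hat Z(0))$, which gives
$X(0)\ge\kappa I$.
\end{proof}

Approximating a regular $c$ by $c^{(k)}$ and taking a limit of gradients,
we obtain an $X$ satisfying (\ref{ell}) such that $c$ maximizes
$\psi-\varphi^p(0,\cdot)$ over $\cC$. By Lemma \ref{L1}(iii) this $X$ is
unique. We again denote it by $\nabla\psi(c)$.

\bigskip
We now switch on the couplings, with the spectators present. Fix
$\rho_*\ge2$ with $\|q^\eta\|<\rho_*$, and define the compact convex sets
\[
\cD(r)=\{q\in\cC:\|q\|\le\rho(r)\},\qquad\rho(r)=\rho_*e^{18C_0^2(3-r)},
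\qquad0\le r\le3 .
\]
Their purpose is the inclusion
\begin{equation}\label{inward}
\cD(r)+\tau V\subset\cD(r-\tau)\quad\text{if }V\in\cK,\
\|V\|\le6C_0\rho(r),\ 0\le\tau\le r .
\end{equation}
By a regular point of $\cD(r)$ we mean a regular $q$ with $\|q\|<\rho(r)$.
Let $\Lambda$ bound the Hessian of $\varphi^p(t,\cdot)$ on $\cD(0)$, for
$t\le1$ and for all $p$ given by (\ref{pX}) from $c\in\cD(0)$ and a tame
$X$. Take $\kappa$ in (\ref{ell}) for $\cD(0)$. The step $\eps=1/n$ will be
chosen small in terms of these constants, and such that
$\rho(0)\le2\rho(3\eps)$.

\begin{lemma}\label{L4}
Let $T\in\{0,\eps,\dots,1\}$ and $I=[T-\eps,T]\cap[0,1]$. Then $F_N$ has a
limit $F$ on $I\times\cD(3T)$. For $t\in I$ and $q$ a regular point of
$\cD(3T)$, there is a tame $X=X(t,q)$ with the following properties.

(a) The point $c=q+tX^\sharp$ is regular in $\cD(0)$, $X=\nabla\psi(c)$,
and $F(t,q)=\psi(c)-tH(X)$.

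(b) For $t'\in I$ and $q'\in\cD(3T)$,
\[
F(t',q')\le F(t,q)+[q'-q,X]+(t'-t)H(X)+2\Lambda|q'-q+(t'-t)X^\sharp|^2 .
\]

(c) If $t=T$, then for each Lipschitz direction $d$, as $a\to0$,
\[
F(T,q+ad)\le F(T,q)+a[d,X]+\oh a^2(d,\cM(T,q,X)d)+o(a^2).
\]
\end{lemma}

\begin{proof}
For $T=0$ this is Lemma \ref{L3}. Assume it up to some $T<1$, and write
$F_T=F(T,\cdot)$. By (b) and Lemma \ref{L1}(iii), $X(T,q)$ is the only
vector satisfying (b) at $t'=t=T$. By compactness it is continuous in $q$
at regular points. We write it $\nabla F_T(q)$, and put
$\cM(q)=\cM(T,q,\nabla F_T(q))$.

On a segment between regular points with Lipschitz paths, (c) bounds the
upper second derivative of $F_T$ by a continuous function. Integrate twice,
and then approximate general endpoints by smoothing their paths. For $q$
regular and $q+e\in\cD(3T)$ we get
\begin{align}\label{taylor}
F_T(q+e)-F_T(q)-[e,\nabla F_T(q)]
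&\le\int_0^1(1-a)(e,\cM(q+ae)e)\,da\nonumber\\
&\le\Lambda|e|^2 .
\end{align}
The rest of the proof has four steps.

\medskip
\emph{The smallest stationary value.} Let
$\cX=\{X:X^\sharp\in\cK,\ \|X^\sharp\|\le2C_0\rho(3T)\}$. For small
$\delta>0$ and $0\le\tau\le\eps$, let
$\cE_\tau=\cD(3T+2\eps+\tau)+\delta q^\circ$. These sets consist of regular
points of $\cD(3T)$. By (\ref{inward}), $\cE_\tau+\tau V\subset\cE_0$
whenever $V\in\cK$ and $\|V\|\le3C_0\rho(3T)$. For $q\in\cE_\tau$ define
\begin{gather*}
\cS(X)=\max_{q'\in\cE_0}\big\{F_T(q')-[e,X]-2\Lambda|e|^2\big\}-\tau H(X),
\qquad e=q'-q-\tau X^\sharp,\\
v(\tau,q)=\min_{X\in\cX}\cS(X).
\end{gather*}
By (\ref{taylor}) the maximizer $q'$ is unique. We claim that for $\tau>0$
a minimizer $X$ solves
\begin{equation}\label{step}
X=\nabla F_T(q+\tau X^\sharp).
\end{equation}

Let $q'$ be the maximizer for $X$, and put $X'=\nabla F_T(q')\in\cX$ and
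$\Delta=X'-X$. The optimality of $q'$ gives
\begin{equation}\label{opt}
[q''-q',\Delta]\le4\Lambda(e,q''-q')\qquad\text{for all }q''\in\cE_0 .
\end{equation}
The choice $q''=q+\tau X^\sharp$ yields $4\Lambda|e|^2\le[e,\Delta]$. The
derivative of $\cS$ at $X$ in the direction $\Delta$ is nonnegative, that
is, $[e,\Delta]\le4\Lambda\tau(e,\Delta^\sharp)$. Together these give
$|e|\le\tau|\Delta|$.

Let $\Delta^\flat$ be $\Delta$ with the sign of its path reversed, so that
$[\Delta^\flat,\Delta]=|\Delta|^2$. By (a), $X'$ satisfies (\ref{ell}).
Hence, for a fixed small $\kappa'\in(0,\oh)$, the vector
\[
V=\oh(X+X')^\sharp+\kappa'\Delta^\flat
\]
lies in $\cK$ and has $\|V\|\le3C_0\rho(3T)$. Taking $q''=q+\tau V$ in
(\ref{opt}) gives
\[
\tau H(\Delta)-[e,\Delta]\le-\kappa'\tau|\Delta|^2+4\Lambda\tau^2|\Delta|^2 .
\]
Now bound $\cS(X')$ by using (\ref{taylor}) at $q'$ and the identity
$\max_d\{\Lambda|d|^2-2\Lambda|d+b|^2\}=2\Lambda|b|^2$. We find
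\begin{align*}
0\le\cS(X')-\cS(X)&\le\tau H(\Delta)-[e,\Delta]+2\Lambda|e|^2
+2\Lambda|e-\tau\Delta^\sharp|^2\\
&\le(14\Lambda\tau-\kappa')\,\tau|\Delta|^2 .
\end{align*}
Choose $\eps<\kappa'/14\Lambda$. Then $\Delta=0$ and $e=0$, which is
(\ref{step}).

Conversely, by (\ref{taylor}), every solution $X\in\cX$ of (\ref{step}) has
$\cS(X)=F_T(q+\tau X^\sharp)-\tau H(X)$. So $v(\tau,q)$ is the smallest of
these values, and does not depend on $\delta$. Also $v(0,\cdot)=F_T$.
Finally, use a minimizer for $(\tau,q)$ as a trial vector at $(\tau',q')$.
By (\ref{taylor}),
\begin{align}\label{touch}
v(\tau',q')\le{}&v(\tau,q)+[q'-q,X]+(\tau'-\tau)H(X)\nonumber\\
&+2\Lambda|q'-q+(\tau'-\tau)X^\sharp|^2 .
\end{align}

\medskip
\emph{The upper bound.} Let $G$ have the properties of a subsolution for
$T\le t\le T+\eps$, with constant $C_0$. We claim that on the $k$-step
points of $\cD(3T+2\eps+\tau)$,
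\begin{equation}\label{comp}
G(T+\tau,q)-v(\tau,q+\delta q^\circ)\le\sup\,(G(T,\cdot)-F_T)+C\delta+C/k,
\end{equation}
the supremum being over the $k$-step points of $\cD(3T)$.

Let $\mathfrak b(\tau,q)$ be the sum of the logarithms of the constraints
that define this domain. These are the determinants of $q(0)$ and of the
increments, $\bar Z-\eta$, and the quantities $\rho\pm Y$, $\rho^2\pm W$,
$\rho^2\pm Z$ at each level and on the diagonal, with
$\rho=\rho(3T+2\eps+\tau)$. For $V$ as in (\ref{inward}), each constraint is
nondecreasing in the direction $(-1,V)$. So
$[V,\nabla\mathfrak b]-\partial_\tau\mathfrak b\ge0$. For $a,a'>0$, maximize
the left side of (\ref{comp}) plus $a\mathfrak b-a'\tau-a/(\eps-\tau)$.

Suppose that the maximum is at $\tau>0$. By (\ref{touch}), the semiconvex
function $G$ is touched from above there by a smooth function. It is
therefore differentiable, with
\[
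\nabla G=X^{(k)}-a\nabla\mathfrak b,\qquad
\partial_tG\ge H(X)+a'-a\,\partial_\tau\mathfrak b .
\]
Since $H$ is quadratic, $H(\nabla G)=H(X^{(k)})-a[V,\nabla\mathfrak b]$ with
$V=\oh(\nabla G+X^{(k)})^\sharp$, and this $V$ is as in (\ref{inward}). The
inequality $\partial_tG\le H(\nabla G)$ and (\ref{cheb}) now force
$a'\le C/k$. For larger $a'$ the maximum is at $\tau=0$, and $a\to0$ gives
(\ref{comp}).

Apply (\ref{comp}) to any limit of $F_N$, and let $k\to\infty$ and
$\delta\to0$. We get $\limsup_NF_N(T+\tau,q)\le v(\tau,q)$ at all regular
points of $\cD(3T+3\eps)$.

\medskip
\emph{The lower bound.} Fix such a point $q$ and $\tau\in(0,\eps]$.
Requiring each block to have the exact types costs a factor $M^{-CL}$, so
\[
F_{LM}(T+\tau,q^{(k)})\ge F_{L,M}(0,T+\tau,q^{(k)})-CM^{-1}\log M .
\]
Sizes that are not multiples of $M$ are handled by applying Jensen's
inequality to the remaining sites.

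Let $\bar F$ be a limit of $F_{L,M}$ as $L\to\infty$. We move the coupling
into the blocks, along the segment $s+t=T+\tau$, $0\le s\le T$. Consider a
point $(s,t,q')$ of differentiability of $\bar F$, near this segment and
with $q'$ near $q^{(k)}$, such that $i\eps<s<(i+1)\eps\le T$. Let $X$ be
given by Lemma \ref{L2}. By (\ref{inward}), $c=q'+tX^\sharp$ lies in
$\cD(3(i+1)\eps)$, away from its outer boundary. On that set $F_M\to F$
uniformly, by induction. Inequality (b) holds at $(s,c)$ for some limit
$\bar X$ of the vectors $X(s,\cdot)$ at nearby regular points. Comparing it
with (\ref{supp}), we get
\[
X^{(k)}-\bar X^{(k)}\to0,\qquad\partial_s\bar F-H(\bar X)\to0
\qquad(M\to\infty),
\]
uniformly when $s$ stays away from the multiples of $\eps$. The paths of
$X$ and $\bar X$ are bounded and monotone, so
$|X-\bar X|\le Ck^{-1/2}+o_M(1)$. As $\partial_t\bar F=H(X)$, the
derivatives $\partial_s\bar F$ and $\partial_t\bar F$ agree almost
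everywhere up to this error. Since $\bar F$ is Lipschitz,
\[
\bar F(0,T+\tau,q^{(k)})\ge\bar F(T,\tau,q^{(k)})-Ck^{-1/2}-o_M(1).
\]

Apply Lemma \ref{L2}(iii) at $(T,\tau,q^{(k)})$, and let $b\to0$, then
$M\to\infty$, then $k\to\infty$. Along a subsequence, the vectors $X$ that
it provides converge to some $X_*\in\cX$. The point $q+\tau X_*^\sharp$ is
regular, so $\nabla F_T$ is continuous there. The same comparison of
(\ref{supp}) with (b), now at $s'=s=T$, shows that $X_*$ solves
(\ref{step}). Therefore
\[
\liminf_NF_N(T+\tau,q)\ge F_T(q+\tau X_*^\sharp)-\tau H(X_*)\ge v(\tau,q).
\]

We have proved that $F(T+\tau,q)=v(\tau,q)$ at regular points, and
convergence on all of $\cD(3T+3\eps)$ follows by continuity. Take for
$X(T+\tau,q)$ a minimizer of $\cS$, or $\nabla F_T(q)$ if $\tau=0$. Then (b)
is (\ref{touch}), and (a) follows from (\ref{step}) and the induction
hypothesis. Tameness follows from (b) and Lemma \ref{L1}(iii).

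\medskip
\emph{The curvature bound.} It remains to prove (c) at time $T+\eps$. Let
$X=X(T+\eps,q)$ and $c_0=q+\eps X^\sharp$. By (a) and (\ref{pX}), the same
$p$ is attached to $(T+\eps,q,X)$ and to $(T,c_0,X)$. Put
\[
X_a=\nabla\varphi^p(T+\eps,q+ad),\qquad c_a=q+ad+\eps X_a^\sharp .
\]
With $c$ as in (a), all the entries involved belong to the Banach algebra of
$\varrho=\Tr dc$. For $X$ this is (\ref{ell}), and for $d$ it holds because
$q$ is regular. So $X_a$ is smooth in $a$ in that algebra. Its entry $Q$ is
constant. By (\ref{ell}), $X_a\in\cX$ for small $a$.

Write $e_a=c_a-c_0=ad'+O(a^2)$ and $\cM=\cM(c_0)$. By (\ref{char}),
$X_a=\nabla\varphi^p(T,c_a)$, so that
\[
[e,X_a-X]=(e,\cM e_a)+O(a^2|e|).
\]
We bound $\cS(X_a)$ at $(\eps,q+ad)$. By (\ref{taylor}),
\[
F_T(c_a+e)\le F_T(c_0)+[e_a+e,X]+\oh\big(e_a+e,(\cM+\mathcal R)(e_a+e)\big),
\]
where the operator $\mathcal R$ has norm at most $2\Lambda$ and tends
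strongly to zero as $e_a+e\to0$. It follows that
\begin{align*}
F_T(c_a+e)-[e,X_a]-2\Lambda|e|^2\le{}&F_T(c_0)+\varphi^p(T,c_a)-\varphi^p(T,c_0)+O(|a|^3)\\
&-\oh\Lambda|e|^2+O(a^2|e|)+(|e|+|e_a|)|\mathcal Re_a| .
\end{align*}
The second line is negative unless $e=O(a)$. In that case
$|\mathcal Re_a|=o(a)$, so the second line is at most $o(a^2)$. Subtract
$\eps H(X_a)$ and use (\ref{char}) again:
\[
F(T+\eps,q+ad)-F(T+\eps,q)\le\varphi^p(T+\eps,q+ad)-\varphi^p(T+\eps,q)+o(a^2).
\]
This is (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
On the event $\|J\|_{\rm op}\le3$, the logarithm in the theorem, divided by
$N$, is Lipschitz in $J$ and in $(\sigma,h)/\sqrt N$. The constants depend
only on $\eta$ and on a bound for $|h|^2/N$. This gives Gaussian
concentration at speed $N$, and the Lipschitz property in $W_2$. It remains
to treat a type $\mu$.

Give each spectator the proportion $\pi$, and give the remaining sites the
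type $\mu$. By Lemma \ref{L4}, $F_N(1,q^\eta)$ has a limit $V^\pi$. The
average over all permutations is a mean of at most $e^{CN\pi\log(1/\pi)}$
averages with fixed positions of the species, and these all have the same
law. By concentration, freeing the positions changes the limit by
$o_\pi(1)$. The pooled law tends to $\mu$ in $W_2$ as $\pi\to0$. Hence
$V_\eta(\mu)$ exists and equals $\lim_{\pi\to0}V^\pi$. Restrictions of
divisibility are removed in the same way, by adding a bounded number of
sites.

On bounded sets, $\psi$ and $\nabla\psi$ differ from $\psi_\mu$ and
$\nabla\psi_\mu$ by $O(\pi)$, and the sets $\cD(r)$ do not depend on $\pi$.
Apply Lemma \ref{L4}(a) at $t=1$, let $q\to q^\eta$ through regular points,
and then let $\pi\to0$. By compactness we obtain a stationary $X$ with
$V_\eta(\mu)=\mathcal P_\mu(X)$.

By Lemmas \ref{L1}--\ref{L3} and (\ref{cheb}), any subsequential limit of
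$F_N$ without spectators is a subsolution. Its value at $(1,q^\eta)$ is
$V_\eta(\mu)$. Conversely, let $G$ be any subsolution, and enlarge $C_0$ to
exceed its constant. Initially $G\le\psi+C\pi$ on $\cD(0)$. Apply
(\ref{comp}) on each of the $n$ steps, and let $\delta\to0$ and
$k\to\infty$. This gives $G(1,q^\eta)\le V^\pi+C\pi$, and $\pi\to0$ proves
(\ref{main}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Work on $\|J\|_{\rm op}\le3$, and write $Q=Q_{\nu_\theta}$. With
$h=\theta/\beta+\beta(1-Q)\sigma$, the Gaussian factor in (\ref{count}) is
$\beta^{-N}\gamma_\eta(h-J\sigma)$. The determinant is
$\det\mathsf H\prod_i(1-\sigma_i^2)$, where
\[
\mathsf H=\diag\big(\cosh^2\theta_i+\beta^2(1-Q)\big)-\beta J
-2\beta^2\sigma\sigma^{\mathsf T}/N .
\]
For compactly supported $\nu$, let $\varrho_\nu$ be the free convolution of
the law of these diagonal entries with the semicircle law of variance
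$\beta^2$. Its density is at most $1/\pi\beta$, and by \cite{BCG}
\[
\int\log|\lambda|\,d\varrho_\nu(\lambda)+\int\log(1-\sigma^2)\,d\nu=\mathcal L(\nu).
\]
For fixed $a>0$, $N^{-1}\log|\det(\mathsf H+ia)|$ concentrates at speed
$N^2$. By a net argument, with probability tending to one and for all
$\theta\in[-\Theta,\Theta]^N$,
\begin{equation}\label{det}
\frac1N\log\Big(|\det(\mathsf H+ia)|\prod_i(1-\sigma_i^2)\Big)
=\mathcal L(\nu_\theta)+O(a)+o(1),
\end{equation}
where the constant in $O(a)$ does not depend on $\Theta$.

Cut $[-\Theta,\Theta]$ into short cells, and group the vectors $\theta$ by
their numbers of entries in each cell. There are polynomially many groups.
Each corresponds to a law $\nu$ with piecewise constant density, and has
volume $e^{N\Ent(\nu)+o(N)}$. By Theorem \ref{T1}, the mean of
$\gamma_\eta(h-J\sigma)$ over a group has exponent $V_\eta(\mu_\nu)$, up to
an error that vanishes with the length of the cells.

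For the lower bound, restrict (\ref{count}) to one group; such laws $\nu$
approximate the supremum. Write $J=\sqrt{1-s}\,J_0+\sqrt s\,J'$. Replacing
$J$ by $J_0$ in the Gaussian factor costs $e^{O(\sqrt sN)}$, and makes that
factor independent of $J'$. By the Wegner estimate \cite{APSSS}, a fixed
symmetric matrix plus $\sqrt s\,J'$ has on average at most $CN|I|/\sqrt s$
eigenvalues in an interval $I$. So for each $\theta$, the nonnegative
quantity $\log|\det(\mathsf H+ia)|-\log|\det\mathsf H|$ has $J'$-mean at most
$CNa/\sqrt s$. Use Jensen's inequality in $\theta$, Markov's inequality in
$J'$, and (\ref{det}). Then let $a\to0$ and $s\to0$.

For the upper bound, the region $|\theta|^2>CN$ is negligible for large $C$.
Elsewhere the set $S=\{i:|\theta_i|>\Theta\}$ has at most $CN/\Theta^2$
elements. Bound $|\det\mathsf H|$ by $|\det(\mathsf H+ia)|$. Since
$(\mathsf H+ia)^{-1}$ has norm at most $1/a$, replacing $\theta_i$ by $0$ for
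$i\in S$ in the determinant costs at most $e^{CN/a\Theta^2}$. Doing the same
in $f$, $Q$ and $J\sigma$ costs $e^{CN/\Theta}$. The variables $\theta_S$ can
now be integrated out. What remains is an integral over
$[-\Theta,\Theta]^{S^c}$ for the minor of $J$ on $S^c$, which is a {\sc goe}
matrix up to a factor $1+O(\Theta^{-2})$. The group estimates apply to it.
They hold simultaneously for the $e^{o_\Theta(1)N}$ choices of $S$, by
concentration. Let the cells shrink, then $\Theta\to\infty$, then $a\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
The preceding proof, without the determinant, shows that the supremum in the
theorem is the exponent of
\[
I_\eta=\sum_{\sigma\in\{\pm1\}^N}\E_g\Big[1_{\sgn h=\sigma}\,
e^{N\Phi(\sigma\cdot h/2N)}\Big],\qquad h=J\sigma+\sqrt\eta\,g,
\]
where $g$ is a standard Gaussian vector. If $\eta\ll\eps^2$, the event
$\sqrt\eta\,|g|>\eps\sqrt N$ is negligible. Outside it, $\sgn h=\sigma$
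implies that $\sigma$ is counted in $\cN^0_\eps$. So the exponent of
$I_\eta$ is at most that of $\cN^0_\eps$ plus $C\eps$.

Conversely, $J\sigma$ has covariance at least $I$. By a union bound, with
high probability every $\sigma$ has at most $o_\eta(1)N$ sites with
$|(J\sigma)_i|\le\eta^{1/4}$. If $\eps\ll\eta$, each $\sigma$ counted in
$\cN^0_\eps$ therefore satisfies $\sgn h=\sigma$ and $|g|^2\le2N$ with
probability at least $e^{-o_\eta(1)N}$. So
$I_\eta\ge e^{-o_\eta(1)N}\cN^0_\eps$. As $\cN^0_\eps$ is monotone in
$\eps$, the two inequalities give the existence and equality of the limits.
\end{proof}

We end with the relation to the variables of \cite{PP}. For $\Phi(f)=mf$,
their off-diagonal matrices $Q,A^*,B^*$ correspond to ours through
\[
A=\beta(A^*+\oh mQ),\qquad B=\beta^2(2B^*+mA^*+\tfrac14m^2Q).
\]
This is, up to signs and a factor $\beta$, the change of variables by which
they recover \cite{BMY}. It turns $\oh(QB+A^2)$ into their quadratic term
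$\beta^2(\oh A^{*2}+QB^*+mQA^*+\frac14m^2Q^2)$. Their single-site integral
has the form of the first term of (\ref{psi}), with a given weight; fixing
the empirical law replaces it by its Legendre transform.

Lemma \ref{L2} identifies these matrices in the perturbed model. Put
$x^*=x-\oh\beta m\sigma$. Then $\beta A^*$ is the overlap of $\sigma$ with
$x^*$, and $2\beta^2B^*$ is the overlap of $x^*$ with itself, between
distinct replicas. This suggests a reading of the two-group symmetry. The
derivative in $J$ of the log partition function is the symmetric part of
$\langle x\sigma^{\mathsf T}\rangle$. A state that merely followed the
couplings, with weight $e^{Nmf}$, would contribute
$\oh\beta m\sigma\sigma^{\mathsf T}$. The matrices that break the symmetry
measure the remainder, which it is natural to attribute to the creation and
destruction of states.

\subsection*{Acknowledgments}
The enriched free energy and the contact-point comparison are adapted from
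Mourrat \cite{Mou}, and the derivation of stationary points from the cavity
method follows Chen and Mourrat \cite{CM}. The concavity used in Lemma
\ref{L3} is due to Boursier, Chen, Ho, Issa and Mourrat \cite{BCHIM}.
Interpolation between a homogeneous model and independent blocks goes back
to Guerra and Toninelli \cite{GT}.

\end{document}
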